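# Which Collusion Patterns Admit Latency-Optimal Codes for Secure Distributed Computing?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A master stores shares of a confidential matrix with $n$ workers, keeps no side information, and later asks for the product of the matrix with a vector. The workers return one field symbol at a time, at unknown speeds. Every coalition in a prescribed family, the collusion pattern, must learn nothing about the matrix. We determine when a code fixed in advance can be asymptotically as fast as the best code designed with knowledge of the speeds, for large matrices and with no limit on storage. This is possible if and only if the workers split into groups, each carrying an almost entropic matroid, such that a set may collude exactly when its part in some group is independent. For linear codes the same holds with almost multilinear matroids. The criterion governs both the worst case over the speeds and the mean waiting time under i.i.d. exponential delays. A pattern that has no description by matroids loses a worst-case factor of at least $6/5$, and this constant is sharp. If a fixed fraction of $g$ providers with $g$ workers each may collude, the worst-case loss is $(1+o(1))\ln g$. It can be linear in $n$ even when an ideal secret sharing scheme exists.

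## I. Introduction

A master $\mathsf M$ owns a confidential matrix $A$ and needs products $A\mathbf x$. It hands shares of $A$ to untrusted workers, some of which will turn out to be slow. Bitar, Parag and El Rouayheb [1] showed that Staircase codes shorten the wait, because the master can decode from partial results. Their journal paper [2] leaves open the problem of finding codes that minimize the delay.

The natural benchmark is a master that learns the speeds of the workers before it encodes. Whether one fixed code can match this benchmark depends on who may collude with whom.

**Example 1.** Three workers do not collude. Split $A$ into four row blocks over $GF(5)$, and let $R_1,\dots,R_4$ be uniform keys. Worker $i\in\{1,2,3\}$ multiplies the following blocks by $\mathbf x$, in order:
$$R_1+iA_1+i^2A_4,\qquad R_2+iA_2+i^2A_3,\qquad R_3+iA_3,\qquad R_4+iA_4 .$$
The master decodes once the numbers of finished blocks are any permutation of $(2,2,2)$, $(4,4,0)$ or $(3,3,1)$. The rule of [1] uses only the first two options. In all three cases the two slower workers together process exactly the size of $A$, and privacy against the fastest worker allows no less.

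**Example 2.** Now take four workers, of which only workers 1 and 2 may collude. Classical secret sharing is unaffected, since these two can hold the same share. For latency, two demands conflict.

- An optimal code must decode from half a share of each of workers $1,3,4$, and likewise of workers $2,3,4$. Given $A$, this forces the first halves of shares 1 and 2 to be functions of the first half of share 3.
- It must also decode from the first halves of shares 1 and 2 together with all of share 3. This forces these two halves to be independent.

We will see that every code is at least $20\%$ slower than the benchmark for some speeds.

We show that conflicts of this type are the only combinatorial obstacle beyond those already present in secret sharing.

*Related work:* For threshold collusion, the codes of [3], [4] minimize the download from any sufficiently large set of workers. The scheme PRAC [5] handles unequal speeds by sending fresh packets during the computation. Its delay is approximately our benchmark in the threshold case, and our construction borrows its idea of masking an outer erasure code with fresh keys in each round. Without privacy, unequal partial results are exploited in [6], [7]. General collusion patterns were studied for private information retrieval in [8], [9].

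Brickell and Davenport [10] showed that ideal secret sharing schemes, whose shares are as short as the secret, come from matroids. We use the strengthening of this result by Martí-Farré and Padró [11]. Lower bounds on share size, such as [12], [13], imply bounds on latency, but give nothing when an ideal scheme exists. Perfect schemes were recently obtained from almost entropic rank functions in [14]. Our Lemma 1 is a step of that kind. We prove it in the form we need and do not claim it as new.

*Contributions:* In the model of Section II, (i) we characterize the collusion patterns that admit asymptotically latency-optimal codes, both linear and unrestricted; (ii) we prove a sharp worst-case gap of $6/5$ for patterns that are not built from matroids; (iii) we find the worst-case loss to first order when a fixed fraction of $g$ providers with $g$ workers each may collude; and (iv) we show that the largest worst-case loss among patterns with an ideal linear scheme has order $n$. Apart from the linear half of (i), all lower bounds hold for nonlinear codes.

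## II. System Model

Fix a finite field $\mathbb F=GF(q)$ and $\ell\ge1$. The matrix $A$ is uniform in $\mathbb F^{m\times\ell}$, where $m$ may be as large as the code requires. Entropies are in base $q$. For a family $(S_i)$ we write $S_D=(S_i)_{i\in D}$.

*Workers model:* The set of workers is $E=\{1,\dots,n\}$. A *collusion pattern* is a family $\mathcal Z$ of subsets of $E$, closed under taking subsets, with $\emptyset\in\mathcal Z$ and $E\notin\mathcal Z$. Sets outside $\mathcal Z$ are *qualified*.

*General scheme:* Before $\mathbf x$ and the delays are known, $\mathsf M$ gives worker $i$ a random finite share $S_i$, such that
$$H(A\mid S_Z)=H(A)\qquad\text{for all }Z\in\mathcal Z .$$
The master keeps neither $A$ nor the keys, and later sends only $\mathbf x$. Worker $i$ then returns a sequence of symbols of $\mathbb F$ determined by $(S_i,\mathbf x)$, one per subtask. Finite sequences are padded with zeros.

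Let $Y_i(t)$ be the first $\lfloor mt\rfloor$ symbols of worker $i$. A *profile* $p\in[0,\infty)^E$ is *decodable* if, for every $\mathbf x$, the symbols $Y(p)=(Y_i(p_i))_{i\in E}$ determine $A\mathbf x$ without error.

*Encoding:* A code is *linear* if each row of $S_i$ is a fixed linear combination of the rows of $A$ and of a uniform key matrix, and the worker returns the entries of $S_i\mathbf x$ in order. This is the setting of [1]. Storage is not limited. A general code is charged only for the symbols returned, so it models a system whose bottleneck is the download.

*Delay model:* Worker $i$ needs time $T_i\in(0,\infty]$ for $m$ subtasks, spread evenly among them as in [1]. Its speed is $v_i=1/T_i$. The waiting time $T_{\mathcal C}$ of a code $\mathcal C$ is the first $t$ at which $tv$ is decodable.

*Benchmark:* Define the *cut* of a profile, and the benchmark time, by
$$c(p)=\min_{Z\in\mathcal Z}\sum_{i\notin Z}p_i,\qquad T^*=\frac1{c(v)} .$$
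In all lower bounds we fix $\mathbf x\ne0$, so that $s=A\mathbf x$ is uniform in $\mathbb F^m$. If $p$ is decodable and $Z\in\mathcal Z$, then $m=H(s\mid S_Z)\le m\sum_{i\notin Z}p_i$. Hence $T_{\mathcal C}\ge T^*$ for every code and all speeds.

If $v$ is known, $T^*$ can be approached. View the data as $m'$ symbols of a large extension field. Give worker $i$ exactly $\lceil m'v_i/c(v)\rceil$ symbols of an MDS coset code [17], which reveals nothing when $m'$ symbols are missing. Then let $m'\to\infty$.

The *latency ratio* of $\mathcal C$ is $\sup T_{\mathcal C}/T^*$, over all $v$ with $c(v)>0$. Thus the ratio is at most $\rho$ exactly when
$$c(p)\ge1\quad\Longrightarrow\quad \rho p\text{ is decodable}.\tag{1}$$
Let $\rho(\mathcal Z)$ and $\rho_{\rm lin}(\mathcal Z)$ be the infima of this ratio over all codes and over linear codes.

## III. Main Results

We use standard matroid terminology [16]. A matroid is *almost entropic* if its rank function is a limit of functions $D\mapsto H(U_D)/b$, where the $U_i$ are finite random variables and $b>0$. It is *almost multilinear* if the $U_i$ can be taken to be $\mathbb F$-linear functions of a uniform vector. Every matroid representable over a finite extension of $\mathbb F$ has both properties.

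Call $\mathcal Z$ *matroidal* if there are a partition of $E$ into groups $E_j$ and matroids $M_j$ on $E_j$ such that
$$D\text{ is qualified}\iff D\cap E_j\text{ is dependent in }M_j\text{ for every }j.\tag{2}$$

**Theorem 1.** *For every collusion pattern $\mathcal Z$, the following are equivalent. In (b), the $T_i$ are i.i.d. with any fixed exponential or shifted exponential law.*

*(a) $\rho(\mathcal Z)=1$.*

*(b) $\inf_{\mathcal C}\mathbb E[T_{\mathcal C}]=\mathbb E[T^*]$.*

*(c) $\mathcal Z$ is matroidal and the matroids $M_j$ are almost entropic.*

*The same equivalence holds for linear codes, with "almost multilinear" in (c).*

**Theorem 2.** *If $\mathcal Z$ is not matroidal, then $\rho(\mathcal Z)\ge6/5$. The pattern on four workers with maximal sets $\{1,2\}$ and $\{3\}$ is not matroidal and has $\rho=\rho_{\rm lin}=6/5$.*

**Corollary 1.**

1. *Suppose the workers belong to $g$ providers, any $z$ of which may collude, with $1\le z<g$. If $z=g-1$ or every provider has one worker, then $\rho_{\rm lin}=1$. Otherwise $\rho\ge6/5$.*
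2. *No algorithm decides, given $\mathcal Z$, whether $\rho(\mathcal Z)=1$.*

*Discussion:* When any $z$ workers may collude, the benchmark discards the $z$ fastest workers and uses all the work of the others. The Staircase rule of [1], [2], with threshold $k=z+1$, waits until $\min_{d>z}T_{(d)}/(d-z)$. For $T_{(d)}=\max(1,d-z)$ this exceeds $T^*$ by the harmonic number $H_{n-z}$.

The linear codes of Theorem 1 store $(1+o(1))m$ rows per worker. The nonlinear ones store a separate share for every $\mathbf x$, and their role is to mark the information-theoretic limit. Both are obtained by random coding.

*Asymptotics:* Outside the matroidal class, the price of not knowing the speeds is unbounded.

**Theorem 3.** *Fix $0<\tau<1$. Let there be $g$ providers with $g$ workers each, and let any $z=\lfloor\tau g\rfloor$ providers collude. As $g\to\infty$, both $\rho$ and $\rho_{\rm lin}$ equal $\ln g+O(\ln\ln g)$.*

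**Theorem 4.** *If $\mathcal Z$ has an ideal $\mathbb F$-linear secret sharing scheme, then $\rho_{\rm lin}(\mathcal Z)\le n$. For every $n=9\cdot2^k$, some such pattern has $\rho(\mathcal Z)\ge n/72$.*

## IV. Proof of Theorem 1

Since $T^*\le\max_iT_i$ has finite mean, (a) implies (b). We prove (c)$\Rightarrow$(a) and then (b)$\Rightarrow$(c).

### A. Upper bound on the waiting time

We first construct the keys.

**Lemma 1.** *Let $M$ be an almost entropic matroid on $E$ with rank function $r$, and let $\epsilon>0$. There are $\beta\ge1$ and a random vector $R\in G^E$, where $G=\mathbb F^\beta$ and $Q=|G|$, such that*

- *$R_I$ is exactly uniform for every independent set $I$;*
- *$|\operatorname{supp}R_D|\le Q^{r(D)+\epsilon}$ for every $D\subseteq E$.*

*If $M$ is almost multilinear, $R$ can be taken uniform on a subspace. By taking independent copies, $\beta$ can be replaced by any multiple.*

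*Proof.* In the linear case, take spaces $V_i$ of linear forms whose sums $V_D$ satisfy $|\dim V_D-b\,r(D)|\le\delta b$. If $I\ni i$ is independent, then $\dim(V_i\cap V_{I-i})\le3\delta b$. For each non-loop $i$, choose a subspace of $V_i$ of dimension $\beta=\lceil(1-2^{n+2}\delta)b\rceil$ that meets the sum of these intersections trivially. Let $R_i$ be the values of a basis of this subspace at a uniform point. For loops put $R_i=0$. Both properties hold when $\delta$ is small.

For the general case, fix $\gamma>0$ and an integer $k$ with $4\gamma+n/k<\epsilon$.

*Step 1: typical sequences.* Take variables whose entropies, divided by $b$, are within $\delta$ of $r$. Condition $N$ independent copies on every subvector being typical to within $b\delta$. For large $N$ this event has probability at least $1/2$. The resulting vector $U$ satisfies
$$|\operatorname{supp}U_D|\le q^{Nb(r(D)+2\delta)},\qquad \Pr(U_D=u)\le2q^{-Nb(r(D)-2\delta)} .$$
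Let $\beta$ be the first multiple of $k$ above $Nb(1+2\delta)$, and embed the values of each $U_i$ in $G$. For small $\delta$ and large $N$ we get $|\operatorname{supp}U_D|\le Q^{r(D)+\gamma}$, and $U_I$ has density at most $Q^\gamma$ for independent $I$. All densities are relative to the uniform law, and a subscript on a density denotes a marginal.

*Step 2: nearly uniform marginals.* Let $\nu$ be the average of $\lceil Q^{3\gamma}\rceil$ independent uniform translates of the density of $U$. For independent $I$, each value of $\nu_I$ is an average of i.i.d. variables in $[0,Q^\gamma]$ with mean 1. Fix $\eta\in(0,1/2)$. By Hoeffding's inequality, this value deviates from 1 by more than $\eta$ with probability at most $2\exp(-2\eta^2Q^\gamma)$. There are at most $2^nQ^n$ such values. So for large $Q$ we can fix the translates with $|\nu_I-1|\le\eta$ everywhere, for all independent $I$.

*Step 3: exact correction.* Split each coordinate into $k$ digits from $\mathbb F^{\beta/k}$. A *selector* $J$ picks at most one digit in each coordinate. Let $\nu^J$ be $\nu$ averaged over the picked digits, and let $\bar\nu$ be the mean of the $(k+1)^n$ densities $\nu^J$. Their marginals on independent sets remain within $\eta$ of 1. For large $Q$,
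$$|\operatorname{supp}\bar\nu_D|\le(k+1)^nQ^{n/k}\lceil Q^{3\gamma}\rceil Q^{r(D)+\gamma}\le Q^{r(D)+\epsilon}.$$

Start with $\mu=\bar\nu$ and process the nonempty independent sets in order of size. We maintain that $\mu$ has mean 1, that its marginals on processed sets equal 1, and that $|\mu-\bar\nu|\le\xi\bar\nu$. Initially $\xi=0$.

At the set $I$, put $f=\mu_I-1$. Then $|f|\le\eta+2\xi$, and $f$ averages to zero over each coordinate. Let $P_{i,d}$ average over the first $d$ digits of coordinate $i$. For a selector $J$ with domain $I$, put
$$f_J=\prod_{i\in I}\big(P_{i,J(i)-1}-P_{i,J(i)}\big)f .$$
These functions sum to $f$ and are bounded by $2^n\max|f|$. Each averages to zero over each of its picked digits. Replace $\mu(u)$ by
$$\mu(u)-\sum_J f_J(u_I)\,\frac{\nu^J(u)}{\nu^J_I(u_I)} .$$
The term indexed by $J$ has marginal $f_J$ on $I$. Its marginal on any set not containing $I$ is zero, because the fraction does not depend on the picked digits. So now $\mu_I=1$, while the mean and the earlier marginals are unchanged. The bound $\xi$ grows by at most $2^{n+1}(k+1)^n(\eta+2\xi)$.

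There are at most $2^n$ steps. If $\eta$ is small in terms of $n$ and $k$, we end with $\xi\le1$. Then $\mu$ is a probability density supported inside the support of $\bar\nu$, and we draw $R$ from it. ∎

*One group.* Let $\mathcal Z$ consist of the independent sets of $M$. Fix an integer $\lambda\ge1$ and put $L=\lambda+2$. Apply Lemma 1 with $\epsilon=1/L$ and $\beta$ large, and let $m=\lambda\beta$.

We encode $s\in\mathbb F^m$ using a map $\phi:\mathbb F^m\to G^{L\times n}$ and independent copies $R^1,\dots,R^L$ of $R$. Worker $i$ returns a header of $\beta$ symbols, followed by the layers
$$\phi_{t,i}(s)+R^t_i,\qquad t=1,\dots,L .$$

Suppose worker $i$ has returned $a_i\in\{0,\dots,L\}$ layers, and put $D_t=\{i:a_i\ge t\}$. These sets are nested, so a single independent set meets every $D_t$ in $r(D_t)$ elements. Therefore
$$c(a)=\sum_{t=1}^L\big(|D_t|-r(D_t)\big).\tag{3}$$
Call $a$ *good* if $c(a)\ge L$. For good $a$, the possible values of the keys on the returned layers form a set $\mathcal K_a$ of density at most $Q^{1-c(a)}\le Q^{-\lambda-1}$. The *list* of a received word $y$ consists of all $s'$ with $y-\phi(s')|_a\in\mathcal K_a$.

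In the linear case, take $\phi$ to be a uniformly random linear map. The probability that $\phi(s)|_a\in\mathcal K_a$ for some $s\neq0$ and some good $a$ is at most $(L+1)^n/Q<1$. Since $\mathcal K_a$ is a subspace, some $\phi$ makes all lists have size at most one. The header is set to zero.

In the general case, take $\phi$ to be a uniformly random function. A given list has at least $nL+1$ elements with probability at most $(Q^{\lambda}Q^{-\lambda-1})^{nL+1}$. There are at most $(L+1)^nQ^{nL}$ pairs $(a,y)$, so some $\phi$ makes all lists have size at most $nL$. For each good $a$, the encoder computes the position of $s$ in its list. It shares this position additively among the workers of $D_1$, with fresh randomness. The total length of these pieces does not depend on $\beta$, so they fit in the header.

In both cases every good $a$ determines $s$. The code is private. Indeed, an independent set $Z$ sees uniform layers. It also misses a member of each $D_1$, since $c(a)>0$ makes $D_1$ dependent. So its header pieces are uniform and independent of $s$ and the layers.

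Let $\rho=(L+2n)/\lambda$ and $c(p)\ge1$. At the profile $\rho p$, each worker has $a_i=L$ or $a_i\ge\rho\lambda p_i-2$. Hence $a$ is good, and the latency ratio is at most $1+(2n+2)/\lambda$.

*Several groups.* Write $s$ as a uniformly random sum of vectors $s_j$, one per group, and encode $s_j$ independently in $E_j$, with common $\lambda$ and $\beta$. By (2), the cut is the minimum of the cuts of the groups, so the same ratio holds. For $Z\in\mathcal Z$, the view of $Z$ in some group $j$ is independent of all the summands and of the other groups' shares. The summands other than $s_j$ are jointly independent of $s$. This gives privacy.

Finally, a linear code encodes each column of $A$ independently, so that $(S_i\mathbf x)_i$ is an encoding of $A\mathbf x$. A general code stores an independent encoding of $A\mathbf x$ for each $\mathbf x$. Letting $\lambda\to\infty$ proves (a).

### B. Lower bound on the waiting time

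A *polymatroid* is a monotone submodular set function $h$ with $h(\emptyset)=0$. We write $h(U\mid V)=h(U,V)-h(V)$. Call a polymatroid on the symbols $s,X_1,\dots,X_n,Y_1,\dots,Y_n$ *$\rho$-feasible* if

- $h(s)=1$, $h(X_i)\le\rho/2$ and $h(Y_i)\le\rho$;
- $h(s\mid X_Z,Y_Z)=1$ for $Z\in\mathcal Z$;
- $h(s\mid X_D,Y_{D'})=0$ whenever $D,D'$ are disjoint and $c(\frac12\mathbf 1_D+\mathbf 1_{D'})\ge1$.

A code satisfying (1) gives such a polymatroid: take $h=H/m$, $X_i=Y_i(\rho/2)$ and $Y_i=Y_i(\rho)$.

**Claim 1.** *If (b) holds, some limit of normalized entropy functions of codes is $1$-feasible.*

*Proof.* Take codes with $\mathbb E[T_{\mathcal C}-T^*]\to0$. Fix $p\in\{0,\frac12,1\}^E$ with $c(p)\ge1$, a number $\eta\in(0,1)$, and $\theta$ larger than twice the shift of the delay law. The event
$$p_i+\eta/2\le\theta v_i\le p_i+\eta\quad\text{for all }i$$
has a probability $\pi>0$ that does not depend on the code. On this event $T^*\le\theta/(1+\eta/2)$. If $p+\eta\mathbf 1$ is not decodable, then also $T_{\mathcal C}\ge\theta$ on this event, so $\mathbb E[T_{\mathcal C}-T^*]\ge\pi\theta\eta/(2+\eta)$.

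Thus $p+\eta\mathbf 1$ is decodable for all late codes in the sequence. It contains at most $\lfloor m\eta+\frac12\rfloor\le2m\eta$ more symbols per worker than $p$. Since $\eta$ is arbitrary, $H(s\mid Y(p))/m\to0$. Pass to a subsequence along which the normalized joint entropies of $s$, the $Y_i(1/2)$ and the $Y_i(1)$ converge. ∎

An *obstruction* in $\mathcal Z$ consists of a set $P$ and four workers outside it, labelled $1,2,3,4$, such that

- $P\cup\{1,2\}$ and $P\cup\{3\}$ belong to $\mathcal Z$;
- $P\cup\{i,j\}$ is qualified for each of the five pairs $\{i,j\}\ne\{1,2\}$ of these workers.

**Claim 2.** *If $\mathcal Z$ has an obstruction and $h$ is $\rho$-feasible, then $\rho\ge6/5$.*

*Proof.* Put $h'=h(\cdot\mid Y_P)$, and let $i\in\{1,2\}$. A member of $\mathcal Z$ that contains $P$ contains at most one of $i,3,4$. So the profile equal to 1 on $P$ and to $\frac12$ on $\{i,3,4\}$ has cut at least 1. Therefore
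$$1+h'(X_i\mid s,X_3)=h'(s,X_i\mid X_3)\le h'(X_i,X_4\mid X_3)\le\rho .$$
A member of $\mathcal Z$ that contains $P\cup\{3\}$ misses both 1 and 2. So the profile equal to 1 on $P\cup\{3\}$ and to $\frac12$ on $\{1,2\}$ has cut at least 1. This gives $h'(X_1,X_2)\ge h'(s\mid Y_3)=1$. By privacy against $P\cup\{1,2\}$,
$$1\le h'(X_1,X_2)=h'(X_1,X_2\mid s)\le h'(X_3)+2(\rho-1)\le\tfrac52\rho-2 .\qquad∎$$

Call $\mathcal Z$ a *port* if there is a matroid $N$ on $E\cup\{0\}$ in which the subsets of $E$ spanning $0$ are exactly the qualified sets. We use the following known result.

**Theorem 5 (Martí-Farré and Padró [11]).** *Suppose a polymatroid satisfies $h(s)=1$, $h(s\mid Y_D)=1$ for $D\in\mathcal Z$, and $h(s\mid Y_D)=0$ for qualified $D$. If $h(Y_i)<3/2$ for all $i$, then $\mathcal Z$ is a port.*

Every qualified set $D$ has $c(\mathbf 1_D)\ge1$, so Theorem 5 applies to $\rho$-feasible polymatroids with $\rho<3/2$. The next lemma is the combinatorial core of the characterization.

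**Lemma 2.** *A port with no obstruction is matroidal.*

*Proof.* Let the sets $E_j$ be the connected components of $N\setminus0$, and put $N_j=N/(E\setminus E_j)$. Then $N_j\setminus0$ is the connected matroid $N|E_j$, and $E_j$ spans $0$ in $N_j$.

*Step 1: $D$ spans $0$ in $N$ if and only if $D\cap E_j$ spans $0$ in $N_j$ for every $j$.*

The second condition says that every set $D_j=D\cup(E\setminus E_j)$ spans $0$ in $N$. It clearly follows from the first. Conversely, put $U=D_1\cap\dots\cap D_{j-1}$ and $V=D_j$. Each component is contained in $U$ or in $V$, so $r(U)+r(V)=r(U\cup V)+r(U\cap V)$. If $U$ and $V$ span $0$, submodularity gives
$$r\big((U\cap V)+0\big)\le r(U)+r(V)-r(U\cup V)=r(U\cap V).$$
By induction, $\bigcap_jD_j=D$ spans $0$.

*Step 2: in each $N_j$, every dependent subset of $E_j$ spans $0$.*

Suppose not. Among minors $N'$ of $N_j$ with ground set $E'\cup\{0\}$, choose one with $|E'|$ minimal such that

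- $K=N'\setminus0$ is connected;
- $E'$ spans $0$;
- some dependent set $Z\subseteq E'$ does not span $0$.

These conditions force $|E'|\ge2$, so $K$ has no loops or coloops. Ranks in this step are taken in $K$.

Take $Z$ maximal. Each $e\in E'\setminus Z$ then has $0\in\operatorname{cl}(Z+e)$, hence $e\in\operatorname{cl}(Z+0)\setminus\operatorname{cl}(Z)$. So $Z$ is a hyperplane of $K$. Let $C\subseteq Z$ be a circuit.

Contracting an element of $Z$ preserves the last two conditions, and so does deleting an element of $E'\setminus C$. By minimality, each of these operations disconnects $K$. Tutte's theorem [16, Thm. 4.3.1] says that for every element $e$ of a connected matroid $K$, at least one of $K\setminus e$ and $K/e$ is connected. Hence $Z=C$, and $B=E'\setminus C$ is a cocircuit. Both $B$ and $C$ have at least two elements.

For $e\in B$, the disconnected matroid $K\setminus e$ is the union of the circuit $C$ and the cocircuit $B-e$. Each lies in a single component, so they are its two components. Thus
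$$r(B-e)=r(K)-r(C)=1 .$$
Since $K$ is connected, $r(B)\ge2$. If $|B|\ge3$, any two elements of $B$ would lie in some $B-e$ and be parallel, a contradiction. So $B$ is an independent pair.

For $e\in C$, the same reasoning shows that the components of $K/e$ are the circuit $C-e$ and the cocircuit $B$. Thus $B$ has rank 1 in $K/e$, which means that $B$ spans $e$. It follows that $K$ has rank 2 and that $C$ is a parallel pair.

Write $C=\{1,2\}$ and $B=\{3,4\}$. Since $C$ is a hyperplane, every other pair is a basis and spans $0$. The elements 3 and 4 are not parallel and $0$ is not a loop, so one of them, say 3, does not span $0$. Let $P$ be the set contracted in passing from $N$ to $N'$. We have found an obstruction, contrary to the hypothesis.

*Step 3: the matroids.* If $0$ is not a loop of $N_j$, put $M_j=N_j/0$. By Step 2, a set $D\subseteq E_j$ spans $0$ exactly when $D+0$ is dependent in $N_j$, that is, when $D$ is dependent in $M_j$. There is at least one such $j$, since $\emptyset$ is not qualified. If $0$ is a loop of $N_j$, the group $E_j$ imposes no condition, and we add its workers as coloops to one of the matroids just defined. Step 1 now gives (2). ∎

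Theorem 5, Claim 2 and Lemma 2 together show that
$$\text{if a }\rho\text{-feasible polymatroid exists with }\rho<6/5,\text{ then }\mathcal Z\text{ is matroidal.}\tag{4}$$

Now assume (b), and take $h$ from Claim 1. By (4), $\mathcal Z$ is matroidal. Fix any description (2) and one of its matroids $M_j$, with rank function $r$. For $D\subseteq E_j$ put
$$h'=h(\cdot\mid Y_{E\setminus E_j}),\qquad f(D)=h'(Y_D\mid s).$$
By (2), $h'(s\mid Y_D)$ is 1 for independent $D$ and 0 for dependent $D$. If $I$ is independent and $I+i$ is dependent, then
$$1+f(i\mid I)=h'(s,Y_i\mid Y_I)=h'(Y_i\mid Y_I)\le1 .\tag{5}$$
Thus $f(i\mid I)=0$, which gives $f\le r$.

Let $I$ be an independent set containing no coloop, and extend it to a basis $B$. For $i\in I$, there is $e\notin B$ such that $B-i+e$ is a basis. By (5),
$$h'(Y_i\mid Y_{I-i})\ge h'(Y_i\mid Y_{B-i+e})=1 .$$
So $f(I)=h'(Y_I)\ge|I|$. Hence $f=r$ on all sets without coloops.

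The function $f$ is a limit of normalized conditional entropy functions. A conditional entropy function is a convex combination of entropy functions, and the closure of the set of entropy functions is a convex cone [18]. So $M_j$ without its coloops is almost entropic. For linear codes, the conditional entropies are dimensions of sums of subspaces in a quotient space, so it is almost multilinear. Coloops are restored by adding independent variables. This proves (c). ∎

## V. Proof of Theorem 2

The first statement is (4). Consider the pattern on four workers with maximal sets $\{1,2\}$ and $\{3\}$. Since $\{4\}$ is qualified, a description (2) would have a single group. But the maximal sets have different sizes, so the pattern is not matroidal. Its cut is
$$c(p)=p_4+\min(p_1+p_2,\,p_3).$$

We construct linear codes with ratio tending to $6/5$. Let $m=5\beta$, and split $s$ and a uniform key $R\in\mathbb F^m$ into five blocks of length $\beta$. A bar reverses the order of the symbols in a block.

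| Block | Worker 1 | Worker 2 | Worker 3 |
|---|---|---|---|
| 1 | $R_1$ | $R_2$ | $s_1+R_1$ |
| 2 | $R_3$ | $R_3$ | $s_2+R_2$ |
| 3 | $R_5$ | $R_5+\bar R_4$ | $s_3+R_3$ |
| 4 | $R_4$ | $R_4$ | $s_4+R_4$ |
| 5 | $\bar R_2$ | $\bar R_1$ | $s_5+R_5$ |

Worker 4 returns linear forms in $s$, chosen below. The code is private, since workers 1 and 2 see only $R$ and worker 3 sees a one-time pad.

Measure lengths and dimensions in units of $\beta$. Suppose workers 1 and 2 have returned a total length $u\le6$, and worker 3 has returned length $u$, counting padding. Consider the linear forms in $R$ that are known from workers 1 and 2 and involve only the first $u\beta$ coordinates. Each reveals the same form in $s$. Let $J$ be the dimension of their space.

**Claim 3.** $J\ge u-1$.

*Proof.* For $u\le1$ there is nothing to prove. Let $1<u\le2$. Either worker 1 has returned all of $R_1$, or worker 2 has returned the first $u-1$ of $R_2$. Both give the claim.

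Let $u>2$. Denote the two lengths by $a\ge b$, and call the worker with length $a$ the leader. Write $[y]=\min(1,\max(0,y))$.

*Case $b\le1$.* The blocks $R_1,R_2$ contribute $1+b$, the block $R_3$ contributes $[u-2]$, and $R_4$ contributes $[a-3]$. The leader's third block contributes $[u-4]$. Since $b+[a-3]\ge[u-3]$, the total is at least $\min(u,5)-1$. If $u>5$, then $a-4>1-b$, so the leader's reversed last block completes $R$ and $J=5$.

*Case $1\le b\le2$.* The same blocks contribute $2+[a-1]+[a-3]+[u-4]$. Since $a\ge u-2$, this is at least $2+[u-3]+[u-5]+[u-4]\ge u-1$.

*Case $b\ge2$.* Here $a\le4$. The blocks $R_1,R_2,R_3$ contribute 3, and the leader's third and fourth blocks contribute $a-2$. The difference of the two third blocks gives the last $b-2$ of $R_4$. This part is new, because $[a-3]+b-2\le1$. The total is $u-1$. ∎

Choose the forms of worker 4 at random. The first $(5-J)\beta+\lceil\sqrt\beta\rceil$ of them complete a given space of dimension $J\beta$ to full rank, except with probability at most $q^{-\sqrt\beta}$. For large $\beta$, one choice works for all of the at most $(6\beta+1)^2$ spaces above.

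Let $c(p)\ge1$ and $y=\min(1,p_1+p_2,p_3)$, so that $p_4\ge1-y$. Consider the profile $(\frac65+\epsilon)p$, and take $u\le6$ as large as the returned symbols allow. If $u=6$, Claim 3 gives all of $s$. Otherwise $u\ge(6+5\epsilon)y-2/\beta$, and worker 4 has returned at least $(6+5\epsilon)(1-y)-1/\beta$. This length plus $J$ is at least $5+5\epsilon-3/\beta$, which suffices for large $\beta$. ∎

*Proof of Corollary 1.* For part 1, one worker per provider gives a uniform matroid. If $z=g-1$, take the providers as groups, with matroids of rank zero. In the remaining cases there is an obstruction: take workers $1,2$ from one provider, workers $3,4$ from two others, and let $P$ contain one worker from each of $z-1$ further providers.

For part 2, Yashfe [15] proved that no algorithm decides whether a finite matroid is almost entropic. A matroid without circuits is almost entropic. For any other matroid, its independent sets form a collusion pattern, and Section IV shows that this pattern has $\rho=1$ exactly when the matroid is almost entropic. ∎

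## VI. Proof of Theorem 3

### A. Upper bound on the latency ratio

Treat each provider as one virtual worker. Section IV-A gives a linear code with ratio at most $1+\epsilon$ for $g$ virtual workers, any $z$ of which may collude, with $m$ arbitrarily large. We distribute each virtual share inside its provider by priority encoding [19]. This preserves privacy.

Put $L=\lceil g\ln g\rceil$. Cut the beginning of the virtual share into $L$ segments of $\lceil(1+\epsilon)m/L\rceil$ rows. Encode each segment with a long Reed–Solomon code over an extension of $\mathbb F$ of degree $O(\log m)$. Give the workers of the provider disjoint sets of coded symbols. Interleave them so that segment $t$ occupies a fraction $1/(tH_L)$ of every prefix, up to $o(m)$ rows.

Suppose the profile entries of the provider sum to $(1+2\epsilon)H_L\,y$. For large $m$, every segment $t\le Ly$ is then recovered. The virtual worker has therefore reached at least $(1+\epsilon)\min(1,y-1/L)$.

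The cut of a profile equals the threshold cut of its provider totals, and lowering each total by $1/L$ lowers the cut by at most $g/L$. Letting $\epsilon\to0$ gives
$$\rho_{\rm lin}\le(1+g/L)H_L=\ln g+O(\ln\ln g).$$

### B. Lower bound on the latency ratio

Let a code satisfy (1), and call $Y_i(\rho/g)$ the *packet* of worker $i$. Choose $k$ providers at random, and $t$ packets at random from each. Let $u(k,t)$ be their average joint entropy divided by $m$, and let $u'(k,t)$ be the same quantity conditioned on $s$. Then $u-u'$ equals 0 for $k\le z$, and equals 1 when $(k-z)t\ge g$.

Put $\kappa=z+1+\lceil g/\ln g\rceil$, which is at most $g$ for large $g$. Fix an integer $t$ with $\ln g\le t<g$, and put $d=\lceil g/t\rceil\le\kappa-z-1$. Let $\delta_k=u(k,t)-u(k-1,t)$, and define $\delta'_k$ likewise. By submodularity and symmetry, both sequences are nonincreasing. Moreover,
$$\sum_{k=z+1}^{z+d}(\delta_k-\delta_k')=1,\qquad\delta_\kappa=\delta'_\kappa .$$
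Hence $\delta_{z+1}\ge\delta_\kappa+1/d$, and so
$$u(\kappa,t)\ge\kappa\delta_\kappa+z/d.\tag{6}$$

Given $t$ packets from each of $\kappa$ providers, let $\gamma$ be the average normalized conditional entropy of one more packet from one of them. Submodularity and symmetry give
$$\delta_\kappa\ge t\gamma,\qquad u(\kappa,t+1)-u(\kappa,t)\le\kappa\gamma .$$
Substitute these in (6), divide by $t(t+1)$, and use $dt\le g+t$:
$$\frac{u(\kappa,t)}t-\frac{u(\kappa,t+1)}{t+1}\ge\frac z{(g+t)(t+1)}\ge\frac zg\Big(\frac1{t+1}-\frac1g\Big).$$
The left side telescopes, and $u(\kappa,t)/t\le\kappa\rho/g$. Therefore
$$\rho\ge\frac z\kappa\big(H_g-H_{\lceil\ln g\rceil}-1\big)=\ln g-O(\ln\ln g).\qquad∎$$

## VII. Proof of Theorem 4

If $c(p)\ge1$, the set $\{i:p_i\ge1/n\}$ is qualified, because its complement has weight less than 1. At the profile $np$, these workers have finished their shares of the ideal scheme. So $\rho_{\rm lin}\le n$.

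For the lower bound, let $d=2^k$ and fix distinct nonzero vectors $a_1,\dots,a_d\in GF(2)^{k+3}$. There are $d$ keys and $n=9d$ workers:

- for each $j\le d$, a worker $b_j$ adjacent only to key $j$;
- for each $w\in GF(2)^{k+3}$, a worker $w$ adjacent to the keys $j$ with $\langle a_j,w\rangle=1$.

A set is qualified if the keys can be matched to distinct adjacent workers in it.

This pattern has an ideal linear scheme. Over a large extension of $\mathbb F$, give each worker a generic combination of its adjacent keys, and let the secret be a generic combination of all keys. A set of shares spans the secret exactly when it has rank $d$, that is, when the matching exists.

Let $Z\in\mathcal Z$. By Hall's theorem, some nonempty set $J$ of keys has fewer than $|J|\le d$ neighbours in $Z$. We deduce that the following profiles have cut at least 1.

- *Weight $1/d$ on every $w$.* A key in $J$ has $4d$ neighbours $w$, and fewer than $d$ of them lie in $Z$.
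- *Weight 1 on $b_j$, and $1/d$ on every $w\perp a_j$.* If $J=\{j\}$, then $b_j\notin Z$. Otherwise $J$ contains a key $j'\ne j$. Exactly $2d$ workers $w\perp a_j$ are adjacent to $j'$, and fewer than $d$ of them lie in $Z$.

We finish with a chain argument in the style of Csirmaz [12]. Let a code satisfy (1). Put $X=(Y_w(\rho/d))_w$, let $X^j$ be its part with $w\perp a_j$, and put $B_j=Y_{b_j}(\rho)$. Both $X$ and $(X^j,B_j)$ determine $s$. On the other hand, $(X^j,B_{<j})$ is independent of $s$, since none of these workers is adjacent to key $j$. Hence
$$I(X;B_j\mid B_{<j})\ge I(X;B_j\mid B_{<j},X^j)\ge I(s;B_j\mid B_{<j},X^j)=m .$$
Summing over $j$ gives $dm\le H(X)\le8\rho m$. Thus $\rho\ge d/8=n/72$. ∎
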